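# Exact Projection-Like Retractions of Bounded Cost on a Dense Class of Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retractions that can be evaluated exactly are known for a short list of highly structured manifolds. We show that they exist on a dense class. Let a compact smooth submanifold of $\mathbb R^n$, of any dimension and codimension, and a finite $k\ge2$ be given. After an arbitrarily $C^{k+1}$-small perturbation, the manifold is the image of an idempotent piecewise rational map of class $C^k$ that is arbitrarily close to the nearest-point projection. This map yields a second-order projection-like retraction on the perturbed manifold. In exact real arithmetic, it costs one look-up in a precomputed table, followed by a number of arithmetic operations and sign tests that depends only on $n$ and $k$. The table depends on the manifold and on the accuracy. Finite smoothness is essential: a closed orientable manifold of dimension at least two that carries a negatively curved metric has no $C^\infty$ embedding with a piecewise rational retraction. We also identify the compact nonsingular algebraic manifolds on which such an idempotent map exists without perturbation.

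**Key words.** feasible optimization method, retraction, projection, piecewise rational map, geometric continuity, unirational variety

**AMS subject classifications.** 14P10, 41A20, 53B20, 65K05, 90C30

## 1. Introduction

An optimization method on a submanifold takes a tangent step and then returns to the manifold by means of a retraction [3]. Absil and Malick [1] showed that the nearest-point projection provides a second-order retraction, as does a large family of projection-like procedures. They also pointed out a limit of this theory. Whitney's theorem places every $d$-dimensional manifold in $\mathbb R^{2d}$, but it does not say whether the resulting retractions are tractable [1, §1]. This raises a basic question: *which manifolds have an embedding on which a retraction can be computed exactly, and at what cost?*

The constructions known to us are of two kinds. Some give finite formulas for particular matrix manifolds, often in terms of a matrix factorization [1, 2, 15]. Others apply to broad classes of submanifolds, but define the retraction as the limit of Newton steps [22] or of alternating projections [9]. Truncating such an iteration generally leaves a point off the manifold. It is natural to suspect that exact formulas require symmetry, or at least simple topology.

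We show that neither is required when the manifold is of class $C^k$ with $k$ finite, which is the setting of [1]. Every compact submanifold can be moved arbitrarily little, within the same Euclidean space, so that it acquires a projection-like retraction computed exactly by $+,-,\times,/$ and sign tests. After one table look-up, the number of operations is bounded in terms of $n$ and $k$ alone. It does not depend on the topology, the curvature, or the size of the perturbation. For $C^\infty$ manifolds the answer changes: a surface of genus two has no such retraction in any embedding. Hence the perturbation cannot be avoided in general.

These are existence results in the real-number model. We do not bound the size of the table, and we make no attempt to obtain a practical bound on the number of operations.

The paper is organized as follows. Section 2 fixes the model of computation, states the main theorem, and derives retractions from it. Section 3 approximates a submanifold by a patchwork of graphs of rational maps of bounded degree. Section 4 constructs an exact map onto such a patchwork and completes the proof. Section 5 treats $C^\infty$ manifolds.

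Our results are related to two other lines of work. In real algebraic geometry, Nash [20] asked whether every compact connected manifold has a rational model. This fails for nonsingular projective models [10, 14, 17]; see [5] for recent approximation results when a rational model exists. Section 5 applies those obstructions. Bilski and Kucharz [7] approximate maps into a *given* uniformly rational variety by piecewise-regular $C^k$ maps, and Banecki [4] constructs local rational retractions onto a *given* retract rational variety. Here the target is arbitrary and has to be constructed along with the map. In geometric design, rational spline *surfaces* of arbitrary topology are well studied [11, 18]. We need patchworks of every dimension and codimension, whose patches also have rational inverses. From finite element theory (see [16]) we borrow the idea of imposing extra smoothness along low-dimensional faces.

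## 2. Piecewise rational retractions

### 2.1. Background and notation

Throughout, $\mathcal M$ is a compact submanifold of $\mathbb R^n$ without boundary, of dimension $1\le d<n$. Its tangent and normal spaces are $\mathrm T_{\mathcal M}(x)$ and $\mathrm N_{\mathcal M}(x)$. The nearest-point projection $\mathrm P_{\mathcal M}$ is single-valued at distances below the *reach* of $\mathcal M$. It is of class $C^k$ there when $\mathcal M$ is of class $C^{k+1}$, $k\ge1$. The orthogonal projection onto an affine subspace $A$ is written $\pi_A$. The *$r$-jet* of a map at a point is the list of its derivatives of orders $0,\dots,r$.

A *retraction* is a map $R$ into $\mathcal M$, at least $C^1$ near the zero section of the tangent bundle, with $R(x,0)=x$ and $\mathrm DR(x,\cdot)(0)=\mathrm{id}$. It is *second order* if the acceleration of $t\mapsto R(x,tu)$ at $0$ is normal. On a $C^k$ manifold, a *retractor* is a $C^{k-1}$ field of $(n-d)$-dimensional subspaces $D(x,u)$ with $D(x,0)$ transverse to $\mathrm T_{\mathcal M}(x)$. It induces the retraction that sends $(x,u)$ to the point of $\mathcal M\cap(x+u+D(x,u))$ nearest to $x+u$ [1, Theorem 4.2].

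A *restoration* onto $\mathcal M$ is a continuous map from a neighborhood of $\mathcal M$ into $\mathcal M$ that fixes every point of $\mathcal M$. A *local restoration* has the same properties on a neighborhood of one point.

We use three standard facts.

**(F1)** A rational function that extends to a $C^\infty$ function on an open subset of $\mathbb R^m$ is *regular* there, meaning that its reduced denominator does not vanish. Indeed, it is semialgebraic, hence analytic [8, §8.1]. Divisibility of analytic germs implies divisibility of regular germs, because the two local rings have the same completion.

**(F2)** If a polynomial ideal is generated in degree at most $D$, the degrees in its reduced Gröbner bases are bounded in terms of $D$ and the number of variables [12]. Consequently, elimination and saturation by a polynomial of bounded degree preserve generation in bounded degree.

**(F3)** Suppose that finitely many closed sets cover a manifold, that a $C^k$ map is given near each of them, and that these maps have equal $k$-jets at common points of the sets. Then the map glued from them is $C^k$. Near a point, only the sets containing it matter, so the glued map is differentiable with the glued derivative; one concludes by induction.

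### 2.2. Piecewise rational maps and their cost

A rational map has degree at most $C$ if its components are quotients of real polynomials of degree at most $C$.

**Definition 2.1 (Complexity).** *A continuous map $f$ on an open subset of $\mathbb R^n$ has* complexity at most $C$ *if every point of its domain is the center of a ball with the following property. There are at most $C$ rational maps $f_i$ of degree at most $C$, regular on the ball, such that at each point $y$ of the ball, $f(y)$ equals one of the $f_i(y)$. The map is* piecewise rational *if it locally has finite complexity.*

For a map on a subset, such as a tangent bundle, these terms refer to an extension to a neighborhood.

**Lemma 2.2 (Calculus and evaluation).** *Fix the dimensions of the spaces involved.*

1. *Sums, products, compositions and inverses of invertible matrices preserve bounded complexity. So does differentiation of a $C^1$ map.*
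2. *Let $f$ have complexity at most $C$ near a compact set $\Omega$. There is a uniform cubical grid such that, on each cube meeting $\Omega$, $f$ is evaluated exactly by a program with stored real constants. The number of arithmetic operations and sign tests in this program is bounded in terms of $C$ and the dimensions.*

*Proof.* In the first statement, only differentiation needs comment. The closed sets $\{f=f_i\}$ cover the ball, so the union of their interiors is dense. On that union, $\mathrm Df(y)$ is one of the $\mathrm Df_i(y)$. By continuity this holds on the whole ball.

For the second statement, choose the grid so fine that each relevant cube lies in one of the balls. Take a cylindrical algebraic decomposition of the cube adapted to the equations $f_i=f_j$. The number of cells, and the size of their descriptions by polynomial sign conditions, are bounded [6]. A cell is connected, and on it any two of the $f_i$ agree everywhere or nowhere. By continuity, $f$ equals a single $f_i$ on the cell. The program identifies the cell and evaluates that map. □

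Thus a map of bounded complexity is evaluated by rounding the input to find its cube, reading one table entry, and performing a bounded number of operations.

### 2.3. The main result

The following theorem is proved in Sections 3 and 4.

**Theorem 2.3 (Exact restorations are dense).** *For all $n$ and all finite $k\ge2$, there is a constant $C(n,k)$ with the following property. Let $\mathcal M\subset\mathbb R^n$ be a compact $C^\infty$ submanifold, let $0<\varepsilon<\varrho<\operatorname{reach}(\mathcal M)$, and set $\Omega=\{y:\operatorname{dist}(y,\mathcal M)\le\varrho\}$. Then there are a $C^{k+1}$ embedding $e:\mathcal M\to\mathbb R^n$ and a $C^k$ restoration $Q$ onto $\mathcal M'=e(\mathcal M)$, defined near $\Omega$, such that:*

1. *$\|e-\mathrm{id}\|_{C^{k+1}(\mathcal M)}<\varepsilon$ and $\|Q-\mathrm P_{\mathcal M}\|_{C^k(\Omega)}<\varepsilon$;*
2. *$Q$ and $\mathrm P_{\mathcal M'}$ have the same $k$-jet at every point of $\mathcal M'$;*
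3. *$Q$ has complexity at most $C(n,k)$.*

Approximating $\mathrm P_{\mathcal M}$ by a spline is easy, but the image of that spline generally has interior points. The content of the theorem is that the image of $Q$ is exactly a $d$-dimensional manifold, on which $Q$ is exactly the identity.

**Corollary 2.4 (Retractions of bounded cost).** *In the setting of Theorem 2.3, the following hold.*

1. *The map $R(x,u)=Q(x+u)$ is a second-order $C^k$ retraction on $\mathcal M'$, defined for $\|u\|\le\varrho-\varepsilon$. Near the zero section it is induced by a retractor on $\mathcal M'$, viewed as a $C^k$ manifold.*
2. *For $2\le p<k$, there is a $C^{k-p}$ retraction $R_p$ on $\mathcal M'$ with $R_p(x,tu)=\operatorname{Exp}(x,tu)+O(t^{p+1})$, where $\operatorname{Exp}$ is the exponential map of $\mathcal M'$.*

*The complexities of these retractions are bounded in terms of $n$ and $k$.*

*Proof.* The map $R(x,\cdot)$ has the same $2$-jet at $0$ as the projective retraction, which is second order [1, Example 4.10]. For small $u$, put $y=x+u$, $z=\mathrm P_{\mathcal M'}(y)$, and
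$$B=\int_0^1\big(I-\mathrm DQ(z+t(y-z))\big)\,dt,\qquad D(x,u)=B\,\mathrm N_{\mathcal M'}(z).$$
At $u=0$, $B$ is the orthogonal projector onto the normal space, so $D$ is a retractor. Since $B(y-z)=y-Q(y)$, the point $R(x,u)$ lies in $\mathcal M'\cap(y+D(x,u))$. By transversality, it is the only point of this intersection near $x$.

For the second statement, let $\gamma$ be the geodesic with initial data $(x,u)$. Differentiating $\gamma=Q\circ\gamma$ twice, and using that $\gamma''$ is normal, gives $\gamma''=\mathrm D^2Q(\gamma)[\gamma',\gamma']$. Hence $\gamma$ is $C^k$, and $\gamma^{(i)}(0)$ is a universal polynomial in $u$ and the $i$-jet of $Q$ at $x$. Set
$$R_p(x,u)=Q\Big(\sum_{i=0}^p\gamma^{(i)}(0)/i!\Big).$$
The error estimate holds because $Q$ is locally Lipschitz and fixes $\gamma(t)$. Lemma 2.2 bounds the complexity. □

**Example 2.5 (Abstract manifolds).** Start from a Whitney embedding. For every finite $k\ge2$, every closed smooth $d$-manifold then has a $C^{k+1}$ embedding in $\mathbb R^{2d}$ with an exact second-order projection-like retraction whose complexity is bounded in terms of $d$ and $k$. □

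## 3. Approximation by rational patchworks

In this section $k\ge1$ is arbitrary. *Bounded degree* means degree bounded in terms of $n$ and $k$. A *graph over* an affine subspace always has its values in the orthogonal directions.

**Definition 3.1 (Patchwork).** *A compact $d$-dimensional $C^k$ submanifold is a* rational patchwork of degree at most $D$ *if it is a finite union of compact patches*
$$\mathcal P=\Gamma\big(\{z\in W:\ell_0(z)\ge0,\dots,\ell_d(z)\ge0\}\big)$$
*with the following properties.*

1. *For each patch, $W$ is open in an affine $d$-plane $A$. The maps $\Gamma$ and $\ell_i$ are rational of degree at most $D$ and regular on $W$, and $\pi_A\circ\Gamma=\mathrm{id}$.*
2. *The $\ell_i$ that vanish at a point have independent differentials there.*
3. *Two patches meet only at points where, for each of them, some $\ell_i$ vanishes. At most $D$ patches contain any one point.*

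**Theorem 3.2 (Patchworks are dense).** *For every compact $C^\infty$ submanifold $\mathcal M\subset\mathbb R^n$, there are $C^k$ embeddings $e:\mathcal M\to\mathbb R^n$, arbitrarily $C^k$-close to the inclusion, whose images are rational patchworks of bounded degree.*

The difficulty is that the graph of a rational map over one plane is usually not the graph of a rational map over another. Boundary data inherited from a neighboring patch therefore need not be rational. We get around this by building a curved cell over *every* simplex of a mesh, as a graph over the affine span of that simplex. If $\tau$ is a face of $\sigma$, with spans $A_\tau\subset A_\sigma$, then
$$\pi_{A_\tau}\circ\pi_{A_\sigma}=\pi_{A_\tau}.\tag{3.1}$$
Hence the cell over $\tau$ remains rationally invertible after projection to the span of any simplex containing $\tau$.

### 3.1. Meshes and scaling

Whitney's construction [21, Chapter IV] gives a smooth triangulation $f:|L|\to\mathcal M$. Its complex is isomorphic to a subcomplex of a fixed subdivision of a cubical grid, so the number of simplices through a point is bounded in terms of $n$.

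Let $L_h$ be the edgewise subdivision of $L$ with integer ratio $1/h$ [13]. Up to scaling by $h$, its simplices have finitely many shapes, independently of $h$. The number of them through a point is still bounded in terms of $n$. Let $f_h$ be affine on each simplex of $L_h$ and equal to $f$ at the vertices. Then $f_h\to f$ in the piecewise $C^1$ norm.

We use the stability theorem for triangulations [19, Theorem 8.8]: a map that is smooth on the simplices of a subdivision of $L$, and sufficiently close to $f$ in the piecewise $C^1$ norm, is an embedding. For small $h$, the images of the simplices under $f_h$ therefore form a simplicial complex $K$ in $\mathbb R^n$ with vertices on $\mathcal M$.

*We now dilate $\mathbb R^n$ by $1/h$.* The edges and altitudes of the simplices of $K$ then lie between two positive constants independent of $h$.

A statement holds *near $\sigma$* if, for every fixed $\Lambda$, it holds within distance $\Lambda$ of $\sigma$ once $h$ is small enough, uniformly in $\sigma$. A map attached to $\sigma$ is $O(h^m)$ if it is smooth near $\sigma$ and, for all $\Lambda$ and $s$, its $C^s$ norm on that region is at most $c(\Lambda,s)h^m$. These constants may depend on $\mathcal M$. All graphs, intersections and inclusions below are understood near the simplex under consideration. The construction has $d+1$ stages, and each uses the previous one only on a region of larger fixed radius.

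Near a $d$-simplex, the dilated manifold is the graph of a map $G$ over the span of that simplex. The derivatives of $G$ of order $i\ge2$ have size $O(h^{i-1})$, and $G$ vanishes at the vertices. If $\Theta$ is the Taylor polynomial of $G$ of degree $k$ at a vertex, it follows that
$$G=O(h),\qquad\Theta=O(h),\qquad G-\Theta=O(h^k).\tag{3.2}$$
The spans of two intersecting $d$-simplices make an angle $O(h)$. By the implicit function theorem, a graph that is $O(h^k)$-close to the manifold over one span is also such a graph over the other.

### 3.2. Interpolation on a curved simplex

Let $\sigma$ be a simplex of dimension $j\ge1$, with facets $\tau_0,\dots,\tau_j$. For each $i$, let $Z_i\subset A_\sigma$ be the graph over $A_{\tau_i}$ of a rational $O(h)$ function of bounded degree. Let $\nu_i$ be the inward unit normal to $\tau_i$ in $A_\sigma$, and write
$$z=\varpi_i(z)+\ell_i(z)\nu_i,\qquad\varpi_i(z)\in Z_i.\tag{3.3}$$
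The maps $\varpi_i$ and $\ell_i$ are rational of bounded degree, and $\ell_i$ differs by $O(h)$ from the signed distance to $A_{\tau_i}$. Thus any $j$ of the $\ell_i$ form a coordinate system near $\sigma$, with uniform bounds. Moreover, around each point, at least one $\ell_i$ is uniformly bounded away from zero.

**Lemma 3.3 (Rational Hermite interpolation).** *Let $r\ge0$ be bounded in terms of $n$ and $k$. Let $f_0,\dots,f_j$ be $O(h^m)$ maps on $A_\sigma$ such that $f_i$ and $f_{i'}$ have the same $2r$-jet on $Z_i\cap Z_{i'}$. Then there is a map $F=O(h^m)$ with the same $r$-jet as $f_i$ on $Z_i$, for every $i$. If the $r$-jet of each $f_i$, restricted to $Z_i$, is rational of bounded degree, then $F$ is rational of bounded degree.*

*Proof.* Define
$$J_ig=\sum_{a=0}^r\frac{\ell_i^a}{a!}\,(\partial_{\nu_i}^ag)\circ\varpi_i.$$
This map has the same $r$-jet as $g$ on $Z_i$, and depends only on that jet.

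Start with $F_{-1}=0$. Suppose that $F_{i-1}=O(h^m)$ has the required jets on $Z_0,\dots,Z_{i-1}$. Put
$$g=f_i-F_{i-1},\qquad H=(\ell_0\cdots\ell_{i-1})^{r+1},\qquad F_i=F_{i-1}+H\,J_i(g/H).\tag{3.4}$$
We must show that $J_i(g/H)$, initially defined where $H\circ\varpi_i\neq0$, extends to an $O(h^m)$ map.

Around a point of $Z_i$, set aside one of the functions $\ell_0,\dots,\ell_j$ that is bounded away from zero, and use the others as coordinates. Let $\ell_{i'}$ be one of these coordinates, with $i'<i$. Write
$$g=(f_i-f_{i'})+(f_{i'}-F_{i-1}).$$
The first term has zero $2r$-jet on $Z_i\cap Z_{i'}$, and the second is a multiple of $\ell_{i'}^{r+1}$. Hence
$$\partial_{\ell_i}^a\partial_{\ell_{i'}}^{a'}g=0\quad\text{on }Z_i\cap Z_{i'},\qquad 0\le a,a'\le r.$$
The Taylor coefficients of $g$ in $\ell_i$, up to order $r$, are therefore divisible by each such $\ell_{i'}^{r+1}$, and so by their product. Taylor's formula with integral remainder gives, locally and with uniform bounds,
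$$g=Hg_1+\ell_i^{r+1}g_2,\qquad g_1,g_2=O(h^m).$$
Thus $J_i(g/H)=J_ig_1$ has the required extension.

The correction in (3.4) has the $r$-jet of $g$ on $Z_i$, and zero $r$-jet on the earlier hypersurfaces. So $F=F_j$ solves the problem. Under the rationality assumption, (3.4) involves a bounded number of rational operations, differentiations and compositions. The result has bounded degree, and is regular near $\sigma$ by (F1). □

### 3.3. Construction of the patches

For each simplex $\sigma$, choose a $d$-simplex containing it. Let $B_\sigma\supset A_\sigma$ be its span, and let $G_\sigma$ describe the manifold as a graph over $B_\sigma$. Two $d$-manifolds have *contact of order $r$* at a common point if, as graphs over a common plane, they have the same $r$-jet there. Put $r_j=3^{d-j}k$.

**Proposition 3.4 (Nested rational graphs).** *For small $h$, one can attach to each simplex $\sigma$, of dimension $j$, manifolds $X_\sigma\subset M_\sigma$ such that:*

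1. *$X_\sigma$ is the graph over $A_\sigma$ of a rational $O(h)$ map of bounded degree;*
2. *$M_\sigma$ is the graph over $B_\sigma$ of a rational map $G_\sigma+O(h^k)$ of bounded degree;*
3. *for each face $\tau$ of $\sigma$, we have $X_\tau\subset X_\sigma$, and $M_\tau$ and $M_\sigma$ have contact of order $r_j$ along $X_\tau$.*

We denote the graph parameterization of $X_\sigma$ by $\gamma_\sigma:A_\sigma\to X_\sigma$.

*Proof.* We argue by induction on $j$. Let $\Theta$ be the Taylor polynomial of $G_\sigma$ of degree $k$ at a vertex of $\sigma$. If $j=0$, take $X_\sigma=\sigma$ and let $M_\sigma$ be the graph of $\Theta$.

Let $j\ge1$, with facets $\tau_i$, and set $Z_i=\pi_{A_\sigma}(X_{\tau_i})$. By (3.1), $Z_i$ is a graph over $A_{\tau_i}$ as in Section 3.2. The point of $X_{\tau_i}$ above $z\in Z_i$ is
$$x_i(z)=\gamma_{\tau_i}(\pi_{A_{\tau_i}}z),\tag{3.5}$$
a rational function of $z$ of bounded degree. If $j=1$, the $Z_i$ are disjoint. If $j\ge2$ and $\omega=\tau_i\cap\tau_{i'}$ with $i\ne i'$, then
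$$Z_i\cap Z_{i'}=\pi_{A_\sigma}(X_\omega),\tag{3.6}$$
because both sides are graphs over $A_\omega$ and the left contains the right. On this intersection, $x_i(z)=x_{i'}(z)\in X_\omega$.

*Step 1: the position of the cell in $B_\sigma$.* Write the points of $B_\sigma$ as $(z,y)$, with $z\in A_\sigma$ and $y$ orthogonal to $A_\sigma$. The variable $y$ is absent when $j=d$. The $y$-components of the maps (3.5) are $O(h)$ and agree on the intersections (3.6). Lemma 3.3 with $r=0$ gives a rational map $Y=O(h)$ of bounded degree such that
$$\pi_{B_\sigma}(x_i(z))=(z,Y(z))\qquad\text{for }z\in Z_i.$$

*Step 2: the jets along the cell.* Write $M_{\tau_i}$ as the graph over $B_\sigma$ of a map $\Phi_i$. By (3.2) and the remark following it, $\Phi_i=\Theta+O(h^k)$. For $r=r_j$ and $|\alpha|\le r$, put
$$f_{i,\alpha}(z)=\big(\partial_y^\alpha(\Phi_i-\Theta)\big)(z,Y(z))=O(h^k).$$
Both $M_{\tau_i}$ and $M_{\tau_{i'}}$ have contact of order $r_{j-1}=3r$ with $M_\omega$ along $X_\omega$. By (3.6), $f_{i,\alpha}$ and $f_{i',\alpha}$ have the same $2r$-jet on $Z_i\cap Z_{i'}$.

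The map $\Phi_i$ need not be rational. However, $M_{\tau_i}$ has a rational graph parameterization over $B_{\tau_i}$. For $x\in M_{\tau_i}$, implicit differentiation expresses the derivatives of $\Phi_i$ at $\pi_{B_\sigma}x$ rationally in the derivatives of that parameterization at $\pi_{B_{\tau_i}}x$. They are thus rational functions of $x$. Substituting (3.5), we see that the $r$-jet of $f_{i,\alpha}$ on $Z_i$ is rational of bounded degree.

Lemma 3.3 now gives rational interpolants $F_\alpha=O(h^k)$ of bounded degree. Set
$$\Phi(z,y)=\Theta(z,y)+\sum_{|\alpha|\le r}F_\alpha(z)\,\frac{(y-Y(z))^\alpha}{\alpha!}.$$
Let $M_\sigma$ be the graph of $\Phi$, and let $X_\sigma$ be its part above the graph of $Y$. Properties 1 and 2 hold by (3.2).

In the coordinates $(z,y-Y(z))$, one reads off that $\Phi$ and $\Phi_i$ have the same $r$-jet at $(z,Y(z))$ for $z\in Z_i$. This proves property 3 for facets. For smaller faces it follows by transitivity, since $r_{j-1}\ge r_j$. □

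*Proof of Theorem 3.2.* We first parameterize the cells compatibly, by smooth maps $\varphi_\sigma=\mathrm{id}+O(h)$ from $A_\sigma$ to $X_\sigma$. At vertices, take the identity. Suppose that the maps are given on the facets of $\sigma$. Lemma 3.3, applied with $r=0$ and the flat hypersurfaces $A_{\tau_i}$, extends the maps $\pi_{A_\sigma}\circ\varphi_{\tau_i}$ to a map $\psi_\sigma=\mathrm{id}+O(h)$ of $A_\sigma$. Put $\varphi_\sigma=\gamma_\sigma\circ\psi_\sigma$. This extends each $\varphi_{\tau_i}$, because $X_{\tau_i}\subset X_\sigma$. We obtain a continuous map $\varphi:|K|\to\mathbb R^n$.

For a $d$-simplex $\sigma$, the map $\psi_\sigma$ is a diffeomorphism close to the identity that takes $A_{\tau_i}$ to $Z_i$. Therefore, with the functions of (3.3),
$$\varphi(\sigma)=\gamma_\sigma(\{\ell_0\ge0,\dots,\ell_d\ge0\}),$$
where the inequalities are taken near $\sigma$. These are our patches.

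Now undo the dilation. The maps $\mathrm P_{\mathcal M}\circ\varphi\circ f_h$ tend to $f$ in the piecewise $C^1$ norm, so they are embeddings for small $h$. Their images are closed, are open in $\mathcal M$ by invariance of domain, and meet every component. Hence $\mathrm P_{\mathcal M}\circ\varphi$ is a homeomorphism onto $\mathcal M$. Define
$$e=\varphi\circ(\mathrm P_{\mathcal M}\circ\varphi)^{-1}.$$

On $\mathrm P_{\mathcal M}(\varphi(\sigma))$, the map $e$ equals the smooth local inverse $e_\sigma$ of $\mathrm P_{\mathcal M}|_{M_\sigma}$. Since $\varphi$ is injective, two patches meet only in the image of a common face. By property 3, the corresponding maps $e_\sigma$ have equal $k$-jets there. So $e$ is $C^k$ by (F3). It is an embedding because $\mathrm P_{\mathcal M}\circ e=\mathrm{id}$, and its image satisfies Definition 3.1 with a bounded $D$.

Finally, property 2 gives $e_\sigma-\mathrm{id}=O(h^k)$ in the dilated space. In the original space, its derivatives of order $i\le k$ have size $O(h^{k+1-i})$. Hence $\|e-\mathrm{id}\|_{C^k}\to0$. □

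## 4. Restoration onto a patchwork

Inside a patch, $\Gamma\circ\pi_A$ is a rational local restoration. These maps do not fit together across patch boundaries, and an average of them would leave the manifold. We first construct local restorations at boundary points, and then combine local restorations by composition. In this section, *bounded* means bounded in terms of $n$, $k$, and the degrees or complexities in the hypotheses.

### 4.1. Local restorations

The next lemma is a classical generic projection argument, familiar from Gabber's presentation lemma and used for rational retractions in [4, Proposition 2.2]. We need it with a degree bound.

**Lemma 4.1 (Inverting a generic projection).** *Let $J\subset\mathbb R[x_1,\dots,x_n]$ be an ideal generated in bounded degree, whose complex zero set $Z$ has dimension at most $d-1$. Let $p\in Z$ be real. Assume that the common kernel of the differentials at $p$ of the elements of $J$ lies in a $d$-dimensional subspace $T$. Then, for a generic linear map $\xi:\mathbb R^n\to\mathbb R^d$, there is a rational map $q$ of bounded degree, regular at $\xi p$, such that*
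$$q(\xi x)\equiv x\pmod J$$
*in the ring of germs regular at $p$.*

*Proof.* The points at infinity of $Z$ and the directions from $p$ to the other points of $Z$ lie in a subvariety of $\mathbb{CP}^{n-1}$ of dimension at most $d-1$. A generic projective subspace of dimension $n-d-1$ misses this subvariety. So, for generic $\xi$, the restriction $\xi|_Z$ is finite, its fiber through $p$ is $\{p\}$, and $\xi|_T$ is invertible.

Write $w=\xi x$, and let $\mathfrak m\subset\mathbb R[w]$ be the ideal of $\xi p$. The algebra $S=\mathbb R[x]/J$ is a finite $\mathbb R[w]$-module. The quotient $S/\mathfrak mS$ is supported at $p$ and has zero cotangent space, so it equals $\mathbb R$. By Nakayama's lemma, $1$ generates $S_{\mathfrak m}$ over $\mathbb R[w]_{\mathfrak m}$. Complete $w$ to linear coordinates on $\mathbb R^n$. For each additional coordinate $t$, we obtain a relation
$$u(w)t-a(w)\in J,\qquad u(\xi p)\ne0.\tag{4.1}$$

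To bound its degree, take a lexicographic Gröbner basis of $J$ in which $w$ comes last, preceded by $t$. Consider the $\mathbb R[w]$-module of all elements of $J$ of the form $u(w)t-a(w)$. By the division algorithm, it is generated by the basis elements of this form, together with $t$ times those lying in $\mathbb R[w]$. At least one generator satisfies (4.1), and its degree is bounded by (F2). The quotients $a/u$, together with $w$, are the components of $q$. □

**Proposition 4.2 (Local restoration).** *At every point $p$ of a $C^k$ rational patchwork $\mathcal N$, with $k\ge1$, there is a $C^k$ local restoration of bounded complexity.*

*Proof.* If $p$ is interior to a patch, use $\Gamma\circ\pi_A$. Otherwise $p$ is a boundary point of every patch containing it. Consider one such patch $\mathcal P$. Write $\pi=\pi_A$ and $z_0=\pi p$. Let $I$ be the set of indices with $\ell_i(z_0)=0$, and let $\ell$ be the product of the reduced numerators of these $\ell_i$.

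In orthogonal coordinates $(z,v)$, write $\Gamma(z)=(z,a(z)/b(z))$ with $b(z_0)\ne0$. Consider the saturated ideal
$$J=\big(bv-a,\ \ell^{k+1}\big):b^\infty.$$
It is generated in bounded degree by (F2). Its zero set is the closure of the graph over $\{\ell=0,\ b\neq0\}$, which has dimension $d-1$. The differentials of $bv-a$ at $p$ have common kernel $\mathrm T_{\mathcal N}(p)$. Thus Lemma 4.1 applies. Choose a single $\xi$ that is generic for all patches through $p$.

The map
$$\rho_0=(\xi|_{\mathcal N})^{-1}\circ\xi$$
is a $C^k$ local restoration, though it need not be piecewise rational. We correct it on each of the closed sectors $S_{\mathcal P}=\rho_0^{-1}(\mathcal P)$, which cover a neighborhood of $p$. Let $\eta$ be the analytic local inverse of $\xi\circ\Gamma$ at $z_0$. Near $p$,
$$S_{\mathcal P}=\{y:\ell_i(\eta(\xi y))\ge0\text{ for }i\in I\},\qquad\rho_0=\Gamma\circ\eta\circ\xi\ \text{ on }S_{\mathcal P}.$$

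Let $q$ be given by Lemma 4.1 and put $\hat q=\pi\circ q$. Substituting $x=\Gamma(z)$ in the congruence gives
$$z-\hat q(\xi\Gamma(z))=\ell(z)^{k+1}c(z),$$
with $c$ regular at $z_0$. Set $H=(\ell\circ\hat q)^{k+1}$. Since $\ell(z_0)=0$ and $k\ge1$, the function $H(\xi\Gamma(z))$ equals $\ell(z)^{k+1}$ times a regular function with value $1$ at $z_0$. Consequently
$$\beta(z)=\frac{z-\hat q(\xi\Gamma(z))}{H(\xi\Gamma(z))}$$
is regular at $z_0$. Define
$$\zeta(y)=\hat q(\xi y)+H(\xi y)\,\beta(\pi y).\tag{4.2}$$
This map is rational of bounded degree and regular at $p$. By construction, $\zeta(\Gamma(z))=z$.

For $y$ near $p$, put $z=\eta(\xi y)$, so that $\xi y=\xi\Gamma(z)$. Then
$$\zeta(y)=z+H(\xi y)\big(\beta(\pi y)-\beta(z)\big)=z+\ell(z)^{k+1}g(y),\tag{4.3}$$
with $g$ analytic. This has two consequences.

First, for $i\in I$, we have $\ell_i(\zeta(y))=\ell_i(z)(1+o(1))$ as $y\to p$. Hence $\Gamma\circ\zeta$ maps $S_{\mathcal P}$ into $\mathcal P$ near $p$.

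Second, $\Gamma\circ\zeta$ and $\Gamma\circ\eta\circ\xi$ have the same $k$-jet on the boundary of $S_{\mathcal P}$. Let $E_{\mathcal P}$ be their difference on $S_{\mathcal P}$, extended by zero outside. It is $C^k$ by (F3).

Sectors overlap only along their boundaries. So the $C^k$ map $\rho=\rho_0+\sum_{\mathcal P}E_{\mathcal P}$ equals the corresponding $\Gamma\circ\zeta$ on each sector. It takes values in $\mathcal N$, fixes the points of $\mathcal N$, and has bounded complexity. □

**Example 4.3 (Curves).** When $d=1$, the patches of Section 3 are Hermite polynomial graphs over the chords of an inscribed polygon. Place a knot at the origin. In (4.2) one may then take $H(w)=w^{k+1}$, with $\hat q$ the Taylor polynomial of $\eta$ of degree $k$. The first term makes the two sides of the knot match to order $k$. The second makes the formula exact on the curve without disturbing that match. □

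### 4.2. Global restorations

**Lemma 4.4 (Patching by composition).** *Let $\mathcal N$ be a compact submanifold with $C^k$ local restorations of bounded complexity at all points. Then $\mathcal N$ has a $C^k$ restoration of bounded complexity.*

*Proof.* Take a cubical grid so fine that, for each closed cube meeting $\mathcal N$, the concentric cube of triple size lies in the domain of a local restoration $\rho_i$. Number these cubes $1,\dots,m$. Let $\chi_i$ be a translate of a fixed $C^k$ piecewise polynomial cutoff, equal to $1$ near cube $i$ and supported inside the triple cube. Define
$$s_i(y)=y+\chi_i(y)(\rho_i(y)-y),$$
extended by the identity, and put $\rho=s_m\circ\dots\circ s_1$. Each $s_i$ fixes $\mathcal N$ pointwise.

Let $x\in\mathcal N$ lie in cube $i$, and let $y$ be close to $x$. The first $i-1$ maps keep $y$ in the region where $\chi_i=1$. Then $s_i$ sends it into $\mathcal N$, and the remaining maps leave it there. So $\rho$ is a restoration near $\mathcal N$. At most $4^n$ of the $s_i$ differ from the identity near $x$, and all of them fix $x$. This bounds the complexity near $x$. □

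The restoration just obtained may have a tiny domain and large derivatives. The next result removes both defects.

**Proposition 4.5 (Approaching the projection).** *Let $k\ge1$, and let $\mathcal N$ be a compact $C^{k+1}$ submanifold with a $C^{k+1}$ restoration $\rho$ of bounded complexity. Let $\Omega\supset\mathcal N$ be a compact set near which $P=\mathrm P_{\mathcal N}$ is single-valued and $C^k$. Then $P$ is a limit in $C^k(\Omega)$ of $C^k$ restorations of bounded complexity that have the same $k$-jet as $P$ on $\mathcal N$.*

*Proof.* For $z\in\mathcal N$, the matrix $E=\mathrm D\rho(z)$ is idempotent with range $\mathrm T_{\mathcal N}(z)$. The orthogonal projector $\Pi(z)$ onto this range satisfies $\Pi E=E$ and $E\Pi=\Pi$. These identities give the Kerzman–Stein formula
$$\Pi(z)=E\,(I+E-E^\top)^{-1},$$
where the inverse exists because $E-E^\top$ is skew-symmetric. Set $\rho_1=\rho$ and
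$$\rho_{i+1}(y)=\rho\big(z+\Pi(z)(y-z)\big),\qquad z=\rho_i(y).$$
For $i\le k+1$, these are $C^k$ restorations of bounded complexity, by Lemma 2.2.

Write $p=P(y)$ and $\delta=\|y-p\|$. We claim that $\rho_i(y)-p=O(\delta^i)$. This holds for $i=1$ because $\rho$ is Lipschitz near $\mathcal N$. Since $y-p$ is normal at $p$, and $z,p\in\mathcal N$, we have
$$\Pi(z)(y-p)=O(\delta\|z-p\|),\qquad\Pi(z)(p-z)=p-z+O(\|z-p\|^2).$$
Adding these estimates and using $\rho(p)=p$ proves the induction step.

Thus $\rho_*=\rho_{k+1}$ has the same $k$-jet as $P$ on $\mathcal N$. By compactness,
$$\mathrm D^i(\rho_*-P)=o(\delta^{k-i})\quad\text{uniformly as }\delta\to0,\qquad0\le i\le k.\tag{4.4}$$

Fix a $C^k$ piecewise polynomial function $\vartheta$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For small $t$, define $\chi_t(y)=\vartheta(\|y-\rho(y)\|^2/t^2)$ near $\mathcal N$, and extend it by zero. It is supported in $\{\delta\le t\}$, and $\mathrm D^i\chi_t=O(t^{-i})$. By (4.4), $\chi_t(\rho_*-P)\to0$ in $C^k$.

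Let $S$ be the tensor-product B-spline approximation of $P$ of degree $k+1$ in each variable, with coefficients sampled from $P$ on a uniform grid. It has bounded complexity, and it tends to $P$ in $C^k$ near $\Omega$ as the grid is refined. Choose first $t$ and then the grid. The map
$$\Psi=\chi_t\rho_*+(1-\chi_t)S$$
can then be made arbitrarily $C^k$-close to $P$ near $\Omega$. In particular, it takes values in the domain of $\rho_*$.

The restoration $Q=\rho_*\circ\Psi$ has bounded complexity and is arbitrarily $C^k$-close to $\rho_*\circ P=P$. Near $\mathcal N$ it equals $\rho_*\circ\rho_*=\rho_*$, so it has the required jets. □

### 4.3. Proof of the main result

*Proof of Theorem 2.3.* Apply Theorem 3.2 with $k+1$ in place of $k$. This gives embeddings $e\to\mathrm{id}$ in $C^{k+1}$ whose images $\mathcal M'$ are patchworks of degree bounded in terms of $n$ and $k$.

For $y$ in a compact tube slightly larger than $\Omega$, the function $x\mapsto\|y-x\|^2$ has a unique minimizer on $\mathcal M$, and this minimizer is nondegenerate. By compactness, the same holds for $x\mapsto\|y-e(x)\|^2$ when $e$ is close to the inclusion. The critical point equation $\mathrm De(x)^\top(y-e(x))=0$ converges in $C^k$. The implicit function theorem therefore shows that $\mathrm P_{\mathcal M'}$ is $C^k$ near $\Omega$ and tends to $\mathrm P_{\mathcal M}$ in $C^k(\Omega)$.

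Fix $e$ with $\|e-\mathrm{id}\|_{C^{k+1}}<\varepsilon$ and $\|\mathrm P_{\mathcal M'}-\mathrm P_{\mathcal M}\|_{C^k(\Omega)}<\varepsilon/2$. Proposition 4.2 and Lemma 4.4 give a $C^{k+1}$ restoration onto $\mathcal M'$. Proposition 4.5 then gives $Q$ within $\varepsilon/2$ of $\mathrm P_{\mathcal M'}$, with the required jets. At every stage the complexity is bounded in terms of $n$ and $k$. □

## 5. Manifolds of class $C^\infty$

### 5.1. A topological obstruction

We now show that finite smoothness is necessary. The obstruction applies even if arbitrary computations are allowed at the base point $x$, as in the orthographic retraction on fixed-rank matrices, which is rational in the tangent vector once an SVD of $x$ is known [1, Proposition 4.11].

A variety is *unirational* if it is dominated by a rational map from an affine space. We use two known theorems about an orientable connected component $L$ of the real locus of a nonsingular projective real variety $Y$.

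- If $Y$ is a surface that is rational over $\mathbb C$, then $L$ is a sphere or a torus (Comessatti [10]).
- If $\dim Y\ge3$ and $Y$ is covered by complex rational curves, then $L$ carries no metric of negative sectional curvature (Viterbo and Eliashberg; see [14, Theorem 1.7.5] and [17]).

**Theorem 5.1 (Obstruction).** *Let $\mathcal M\subset\mathbb R^n$ be a compact connected $C^\infty$ submanifold. Suppose that it has a retraction such that, for every $x$, the map $R(x,\cdot)$ is piecewise rational near $0$. Then $\mathcal M$ is diffeomorphic to a component of the real locus of a nonsingular projective unirational variety. In particular, if $\mathcal M$ is orientable and $d\ge2$, it carries no metric of negative sectional curvature.*

*Proof.* By Lemma 2.2, $R(x,\cdot)$ is semialgebraic on a small cube around $0$. The image of this cube is a semialgebraic neighborhood of $x$ in $\mathcal M$. By compactness $\mathcal M$ is semialgebraic. Being $C^\infty$, it is analytic [8, §8.1]. Since it is connected, its Zariski closure $X\subset\mathbb C^n$ is irreducible of dimension $d$. On some open set, $R(x,\cdot)$ is both rational and a local diffeomorphism. Hence $X$ is unirational.

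The variety $X$ may be singular along $\mathcal M$, so we pass to its normalization $\tilde X$, following Artin and Mazur (see [8, §8.4]). For $x\in\mathcal M$, the complexification of the germ of $\mathcal M$ is a smooth irreducible component of the analytic germ of $X$. It determines a nonsingular point $\tilde x\in\tilde X$, near which the normalization maps isomorphically onto that component. The point $\tilde x$ is real, because the component is stable under conjugation. Thus $x\mapsto\tilde x$ identifies $\mathcal M$ with a compact open subset of the nonsingular real locus of $\tilde X$.

By Hironaka's resolution theorem, the nonsingular locus of $\tilde X$ is Zariski open in a nonsingular projective real variety $Y$. The copy of $\mathcal M$ is open and closed in $Y(\mathbb R)$, and $Y$ is unirational.

A unirational variety is covered by rational curves, and a unirational complex surface is rational by Castelnuovo's theorem. The last assertion follows from the two theorems above, together with the Gauss–Bonnet formula when $d=2$. □

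**Remark 5.2 (The complexity must grow with $k$).** Suppose that a $C^k$ restoration $Q$ has complexity at most $C\le k/2$. Near a point, keep only the rational maps that agree with $Q$ on open sets accumulating at that point. They all have the same $k$-jet there. The numerators of their differences have degree at most $2C$, so these differences vanish. Thus $Q$ is analytic, and its image, being the image of an analytic idempotent map, is an analytic submanifold. Theorem 5.1 excludes this for a surface of genus two. Hence $C(n,k)>k/2$ in Theorem 2.3 whenever $n\ge3$. □

### 5.2. Algebraic manifolds that need no perturbation

An irreducible real algebraic set $X\subset\mathbb R^n$ is *retract rational* if there is a rational map $\mathbb R^n\dashrightarrow X$ that is defined, and equal to the identity, on a Zariski dense open subset of $X$. Rational varieties have this property. Banecki proved that, if $X$ is also nonsingular, the map can be chosen regular at any prescribed point of $X$ [4, Theorem 1.8 and Proposition 3.1].

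**Proposition 5.3 (Exact restoration onto an algebraic manifold).** *Let $\mathcal M$ be a compact connected component of a nonsingular irreducible real algebraic set $X\subset\mathbb R^n$. The following are equivalent.*

1. *$\mathcal M$ has a piecewise rational restoration.*
2. *$X$ is retract rational.*
3. *For every finite $k\ge2$, the conclusion of Theorem 2.3 holds with $e=\mathrm{id}$, and with a complexity bound that depends on $\mathcal M$ and $k$.*

*Proof.* Assume 1, and let the restoration $Q$ select among rational maps $f_i$ on a ball centered on $\mathcal M$. The closures of the interiors of the sets $\{Q=f_i\}$ cover the ball. One of these closures contains a nonempty open subset of $\mathcal M$. The corresponding $f_i$ maps an open subset of $\mathbb R^n$ into $X$, and hence maps its whole domain into $X$. It is the identity on a Zariski dense subset of $X$. This proves 2.

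Assume 2. Banecki's theorem gives rational local restorations at all points of $\mathcal M$, and finitely many suffice. Lemma 4.4 and Proposition 4.5 give 3. Finally, 3 implies 1. □

**Example 5.4 (Surfaces).** The sphere, the torus, and the blow-ups of the real projective plane at real points are nonsingular rational real algebraic sets. Together they realize every closed connected surface except the orientable ones of genus at least two. By Proposition 5.3 and Theorem 5.1, a closed connected surface has a $C^\infty$ embedding with a piecewise rational retraction if and only if it is nonorientable or has genus at most one. By Theorem 2.3, each remaining surface has such an embedding of class $C^k$ in $\mathbb R^3$, for every finite $k$. □
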